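\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Kh}{\widehat{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Squared-Correlation Screening and the Connected Components of Transelliptical Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation screening examines one edge at a time. We show that pooling squared rank correlations reveals the structure of a dense graph on $p$ variables from far fewer observations than its degree. Suppose the latent correlation matrix has bounded condition number, and the connected components, weighted by squared partial correlations, have spectral gaps bounded below. Then a semidefinite program recovers the components exactly from $O(\sqrt{p\log p})$ transelliptical observations, and this order is minimax optimal. No condition is placed on degrees, component sizes or individual correlations. For nonparanormal data with a fixed number of large components, diffuse correlations and asymptotically equal weighted degrees within each component, we find the sharp threshold for exact recovery and attain it in polynomial time. Finally, for well-conditioned models with small, independent, centered edge weights, we invert the matrix of squared correlations to estimate the edges. For a band graph with unknown ordering and degree at least $(\log p)^6$, the relative error vanishes once $n\gg\sqrt{p\log p}$.

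\noindent{\small\textit{some key words:} Connected Components; Kendall's tau; Minimax Lower Bound; Partial Correlation; Sharp Threshold}
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_p)^T$ have latent correlation matrix $\Sigma=(\rho_{jk})$. Its partial correlation graph has edge set $\cE=\{(j,k):j<k,\ (\Sigma^{-1})_{jk}\ne0\}$. For Gaussian data, the connected components of this graph form the finest partition of the variables into independent groups. We ask how many observations $n$ are needed to find the components, and the edges, when the graph is not sparse.

Most guarantees for graph estimation, including those for neighborhood selection \citep{mb06}, require sparsity. The method of \citet{mvl20} needs no eigenvalue conditions, but it still uses at least order $d\log p$ observations, where $d$ is the maximum degree. Components are usually estimated by thresholding or linking sample correlations \citep{wfs11,mh12,tws15,dg18}. \citet{lg26} likewise read blocks off an estimated covariance graph in a latent class model. These approaches rely on individual correlations that stand out from the noise. Variable clustering \citep{bunea20} and the Ising blockmodel \citep{brs19} can pool weak correlations, but they assume that the correlations are constant on blocks.

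Graphical sure screening (GRASS) was proposed by \citet{lsw14} and extended to transelliptical data by \citet{xss22}. The latter authors show that thresholding a transformed Kendall's tau matrix retains every edge and gives the correct components. Their key assumption is that $|\rho_{jk}|\ge C_1n^{-\kappa}$ on every edge, with $\kappa<1/2$.

This assumption has two drawbacks. It constrains $\Sigma$, whereas the graph is defined by $\Sigma^{-1}$. Also, since $\sum_k\rho_{jk}^2\le\Lambda_{\max}(\Sigma)$, it forces $n^{2\kappa}\ge C_1^2d/\Lambda_{\max}(\Sigma)$. For a well-conditioned model made of ten complete blocks, the graph in their Simulation B, it therefore requires $n\gg p$.

We show that for such graphs the right sample size is of order $\sqrt{p\log p}$, provided that each component has a spectral gap. Squaring removes the unknown signs of the correlations, and the matrix of squares can be estimated in operator norm with about $\sqrt p$ observations. Moreover, the Laplacians of the squared correlations and of the squared partial correlations are comparable for every well-conditioned $\Sigma$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching bounds in terms of the gap. Theorem~\ref{thm:sharp} gives the exact constant for nonparanormal data with a fixed number of large, homogeneous components and diffuse correlations. Theorem~\ref{thm:edges} passes from components to edges when the edge weights are independent and centered.

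Several ingredients are borrowed. Powers of correlations are used as network weights by \citet{zh05}, and sums of squared rank correlations are used to test independence by \citet{ld18}. Our program is the relaxation of \citet{pw07} with the trace penalty of \citet{ysc18}, and its analysis uses ideas from \citet{gv16} and \citet{bunea20}. The form of Theorem~\ref{thm:sharp}, and the plan of refining a rough partition, come from work on the stochastic block model \citep{abh16,zz16,gmzz17}. In that model the edges are observed and independent. Here the $p^2$ correlations are computed from only $np$ numbers. The approximate identity behind Theorem~\ref{thm:edges} is a version, outside the spectrum, of the equation of \citet{ekyy13} for the squared resolvent entries of a random band matrix.

Section~\ref{sec:prelim} fixes the model and notation. Section~\ref{sec:main} describes the procedures and their guarantees, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} discusses what remains open.

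\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\citealp{lhz12}]
Let $\Sigma$ be a positive definite correlation matrix. The vector $X$ is \emph{transelliptical} if there are strictly increasing $f_1,\ldots,f_p$ such that $(f_j(X_j))_{j\le p}$ has the law of $r\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere and $r>0$ is independent of $U$. If this law is $N(0,\Sigma)$, then $X$ is \emph{nonparanormal}.
\end{definition}

We observe independent copies $X^{(1)},\ldots,X^{(n)}$ of $X$, where $n\ge4$ and $p\ge2$. The $f_j$ and the law of $r$ are unknown.

The difference of two independent copies of $rU$ is spherically symmetric and almost surely nonzero. Hence the vectors $\varepsilon_i=\sign(X^{(2i-1)}-X^{(2i)})$ are independent copies of $\sign(G)$, where $G\sim N(0,\Sigma)$. Their covariance is the Kendall's tau matrix $\tau$, with $\tau_{jk}=(2/\pi)\arcsin\rho_{jk}$.

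We write $\circ$ for the entrywise product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. For a vector $x$ let $D_x=\diag(x)$. The Laplacian of a symmetric matrix $B$ is $L(B)=\diag(B\one)-B$, so that $x^TL(B)x=\sum_{j<k}B_{jk}(x_j-x_k)^2$.

The components of $\cE$ are $\cC_1,\ldots,\cC_q$, with sizes $p_a$ and indicator vectors $\one_a$. The matrices $\Sigma$ and $\Sigma^{-1}$ are block diagonal for the same partitions. Therefore
\[
P=\sum_{a=1}^q p_a^{-1}\one_a\one_a^T
\]
is the projection onto the kernel of $L(\Sigma\circ\Sigma)$. The letters $c,C$ denote positive constants that may change from line to line, and
\[
\delta_n=\sqrt{(n+p)\log p}\,/\,n .
\]

We control the dependence between variables with the following inequality.

\begin{lemma}[\citealp{cdp15}, Theorem 1]\label{lem:cdp}
Let $Y_1,\ldots,Y_p$ be jointly Gaussian centered vectors, each with identity covariance, whose joint covariance is at most $\Lambda I$. For nonnegative measurable $F_k$,
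\[
\E\prod_kF_k(Y_k)\le\prod_k\{\E F_k(Y_k)^\Lambda\}^{1/\Lambda}.
\]
\end{lemma}

\section{Squared-Correlation Screening}\label{sec:main}

\subsection{Proposed Approach}\label{sec:approach}

Let $N=\lfloor n/4\rfloor$, and put
\[
S=\frac1N\sum_{i=1}^N\varepsilon_i\varepsilon_i^T,\qquad
S'=\frac1N\sum_{i=N+1}^{2N}\varepsilon_i\varepsilon_i^T,\qquad
\Kh=I+\frac{\pi^2}{4}(S\circ S'-I).
\]
Computing $\Kh$ takes $O(np^2)$ operations. Its mean $K$ has unit diagonal and off-diagonal entries $(\arcsin\rho_{jk})^2$.

\paragraph{Components.} For $\eta>0$, let $\widehat Z$ solve
\begin{equation}\label{sdp}
\text{minimize }\ \langle L(\Kh)-\eta I,Z\rangle\quad\text{subject to}\quad Z\succeq0,\quad Z_{jk}\ge0,\quad Z\one=\one .
\end{equation}
The screened edge set is $\widehat\cE=\{(j,k):j<k,\ \widehat Z_{jk}>0\}$. The number of components is not an input.

\paragraph{A refinement.} When $q$ is known, put $t=n^2/p$ and proceed in two stages.
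\begin{enumerate}
\item Compute $\Kh$ from the first $n_0=\lceil nt^{-1/4}\rceil$ observations. Solve \eqref{sdp} with $\eta=t^{-1/16}$ and the extra constraints $Z_{jj}\le1/(\eta p)$. Cluster the rows of $\widehat Z$ into groups $\widehat\cC_1,\ldots,\widehat\cC_q$ by any constant-factor approximation to $k$-means. Set
\[
\widehat v_a=\frac{1}{|\widehat\cC_a|}\sum_{j,k\in\widehat\cC_a,\ j\ne k}\Kh_{jk},\qquad
\widehat w_a=\frac{n\widehat v_a}{2|\widehat\cC_a|(1+\widehat v_a)} .
\]
\item In the other $n_1=n-n_0$ observations, replace each value by the expected standard normal order statistic with the same rank in its column. Let $r_{jk}$ be the sample correlations of these scores. Assign variable $j$ to a group $a$ that maximizes
\begin{equation}\label{score}
\ell_{ja}=\widehat w_a\Big[\sum_{k\in\widehat\cC_a\setminus\{j\}}\{(n_1-1)r_{jk}^2-1\}-\frac{n\widehat v_a}{2}\Big].
\end{equation}
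\end{enumerate}

\paragraph{Edges.} Let $\widehat H_\eta$ be obtained from $I-\Kh^{-1}$ by soft-thresholding its eigenvalues at $\eta$. For $\gamma>0$, put $\widetilde\cE=\{(j,k):j<k,\ (\widehat H_\eta)_{jk}>\gamma\}$.

\medskip
If a step of any of these procedures is undefined, its output may be chosen arbitrarily.

\subsection{Theoretical Properties}

The theorems below are proved in the Appendix.

\begin{assumption}\label{as:gap}
For some $0<\lambda\le1\le\Lambda$, we have $\Lambda_{\max}(\Sigma)\le\Lambda$, and every nonzero eigenvalue of $L(\Sigma\circ\Sigma)$ is at least $\lambda$.
\end{assumption}

Both parameters may depend on $p$. The gap $\lambda$ measures how far each component is from splitting in two. Section~\ref{sec:second} restates it in terms of partial correlations.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that $X$ is transelliptical, that Assumption~\ref{as:gap} holds, and that $C\Lambda\delta_n\le\eta\le\lambda/2$. Then, with probability at least $1-C/p$, the unique solution of \eqref{sdp} is $P$. In that event $\cE\subseteq\widehat\cE$, and the two graphs have the same connected components.
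\end{theorem}

With $\eta=\lambda/2$, it suffices that
\begin{equation}\label{rate}
n\ge C\max\Big\{\frac{\Lambda\sqrt{p\log p}}{\lambda},\ \frac{\Lambda^2\log p}{\lambda^2}\Big\}.
\end{equation}
For bounded $\Lambda$ and $\lambda\ge\sqrt{(\log p)/p}$, the right side has order $\sqrt{p\log p}/\lambda$. No method improves on this, even for Gaussian data.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds for all large $p$. Let $\sqrt{(\log p)/p}\le\lambda\le c$ and $n\le c\sqrt{p\log p}/\lambda$. Every estimator of the components fails with probability at least $1/2$ for some Gaussian model that has two components, has $\Lambda_{\min}(\Sigma)\ge1/C$, and satisfies Assumption~\ref{as:gap} with this $\lambda$ and $\Lambda=C$.
\end{theorem}

To identify the constant in the threshold, we consider sequences of models with $p\to\infty$.

\begin{assumption}\label{as:reg}
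The number $q\ge2$ is fixed. There are constants $C_0$ and $v_1,\ldots,v_q>0$ such that:
\begin{enumerate}
\item[(i)] $p_a\ge p/C_0$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and the nonzero eigenvalues of $L(\Sigma\circ\Sigma)$ are at least $1/C_0$;
\item[(ii)] $\max_a\max_{j\in\cC_a}|\sum_{k\ne j}\rho_{jk}^2-v_a|\to0$;
\item[(iii)] $\max_j\sum_{k\ne j}\rho_{jk}^6\le C_0/p^2$.
\end{enumerate}
\end{assumption}

Part (ii) gives the variables of a component a common weighted degree. Part (iii) says that the correlations are diffuse, with typical size at most of order $p^{-1/2}$. Their signs are unrestricted.

Let $\mathrm{err}$ be the fraction of misclassified variables, minimized over relabelings of the $q$ groups. Define
\[
J=\frac{n^2}{16}\min_{a\ne b}\Big\{\frac{v_a^2}{p_a(1+v_a)}+\frac{v_b^2}{p_b(1+v_b)}\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{as:reg} holds, that $n^2/p\to\infty$, and that $n^2/p=O(\log p)$.
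\begin{enumerate}
\item[(a)] For nonparanormal data, the two-stage procedure has $\E(\mathrm{err})\le e^{-(1-o(1))J}$. If $\liminf J/\log p>1$, then $\Pr(\mathrm{err}=0)\to1$.
\item[(b)] For any sequence of estimators, one can change $o(p)$ rows and columns of $\Sigma$ so that $\E(\mathrm{err})\ge e^{-(1+o(1))J}$ for a Gaussian model with the new correlation matrix. The new sequence satisfies Assumption~\ref{as:reg} with the same $q$ and $v_a$, and possibly a larger $C_0$. If $\limsup J/\log p<1$, there is also such a change for which $\Pr(\mathrm{err}=0)\to0$.
\end{enumerate}
\end{theorem}

For components of equal size $m$ and equal weighted degree $v$, the threshold for exact recovery is therefore
\begin{equation}\label{threshold}
n=\frac{\sqrt{8(1+v)\,m\log p}}{v}.
\end{equation}
Part (b) shows that this is the threshold near every model satisfying Assumption~\ref{as:reg}. Part (a) shows that a polynomial-time procedure based on ranks attains it.

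We turn to the edges. The graph is again deterministic and unknown, but its weights are now random.

\begin{assumption}\label{as:rand}
Let $\beta\ge1$ and $(\log p)^6\le d\le p$. Let $A$ be a symmetric matrix with zero diagonal, row sums at most $\beta$, and nonzero entries in $[1/(\beta d),1/d]$. Let $\Theta$ be symmetric with a deterministic diagonal and $\Theta_{jk}=A_{jk}^{1/2}\xi_{jk}$ for $j<k$. The $\xi_{jk}$ are independent, and are standard normal or uniform on $[-\sqrt3,\sqrt3]$. With probability at least $1/2$, the eigenvalues of $\Theta$ lie in $[1/\beta,\beta]$. Whenever $\Theta$ is positive definite, $\Sigma$ is the correlation matrix of $\Theta^{-1}$.
\end{assumption}

Under this assumption $\cE$ is the support of $A$. Let $M$ be the diagonal part of $\Theta^{-1}$, and let $a_1,\ldots,a_p$ be the eigenvalues of $A$.

\begin{theorem}\label{thm:edges}
Suppose that Assumption~\ref{as:rand} holds and that the data are transelliptical given $\Theta$. There is a constant $C$, depending only on $\beta$, such that with probability at least $1-C/p$,
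\begin{equation}\label{inverse}
\big\|(\Sigma\circ\Sigma)^{-1}-(I-MAM)\big\|\le Cd^{-1/4}.
\end{equation}
If $C(\delta_n+d^{-1/4})\le\eta\le1$, $\gamma=1/(8\beta^3d)$ and $A\ne0$, then with probability at least $1-C/p$,
\begin{equation}\label{hamming}
\frac{|\widetilde\cE\,\triangle\,\cE|}{|\cE|}\le C\,\frac{\sum_i\min(a_i^2,\eta^2)}{\sum_ia_i^2}.
\end{equation}
\end{theorem}

The matrix $MAM$ is supported exactly on the edges. So \eqref{inverse} says that the \emph{inverse} of the squared correlation matrix encodes the graph, up to a small error in operator norm. The bound \eqref{hamming} is small when the large eigenvalues of $A$ carry most of its Frobenius norm.

\subsection{A Second Look at Assumption~\ref{as:gap}}\label{sec:second}

An edge can have zero marginal correlation, so $\Sigma$ and $\Sigma^{-1}$ cannot be compared entry by entry. They can be compared through their Laplacians. Let $\Omega=\Sigma^{-1}$, and let $\Pi_{jk}=-\Omega_{jk}/(\Omega_{jj}\Omega_{kk})^{1/2}$ be the partial correlations.

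\begin{proposition}\label{prop:lap}
For every positive definite correlation matrix,
\[
\Lambda_{\min}(\Sigma)^4\,L(\Pi\circ\Pi)\ \preceq\ L(\Sigma\circ\Sigma)\ \preceq\ \frac{\Lambda_{\max}(\Sigma)^4}{\Lambda_{\min}(\Sigma)^2}\,L(\Pi\circ\Pi).
\]
\end{proposition}

\begin{proof}
For symmetric $B$, we have $2x^TL(B\circ B)x=\|D_xB-BD_x\|_F^2$. The identity
\[
D_x\Sigma-\Sigma D_x=-\Sigma(D_x\Omega-\Omega D_x)\Sigma
\]
gives $\Lambda_{\min}(\Sigma)^4L(\Omega\circ\Omega)\preceq L(\Sigma\circ\Sigma)\preceq\Lambda_{\max}(\Sigma)^4L(\Omega\circ\Omega)$. It remains to use $1\le\Omega_{jj}\le1/\Lambda_{\min}(\Sigma)$.
\end{proof}

For bounded condition number, Assumption~\ref{as:gap} is thus equivalent, up to constants, to a spectral gap in the partial correlation graph itself.

\section{Examples}\label{sec:ex}

\paragraph{Complete blocks.} Suppose that $\Sigma$ has bounded condition number and that $|\Pi_{jk}|\ge c/\sqrt{p_a}$ for all distinct $j,k\in\cC_a$. The number and sizes of the blocks are arbitrary. By Proposition~\ref{prop:lap}, $\lambda$ is bounded below. Theorem~\ref{thm:upper} then gives $\widehat\cE=\cE$ from $C\sqrt{p\log p}$ observations, although the degree can be of order $p$.

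A concrete block of large size $m$ is
\begin{equation}\label{block}
I+\frac{1}{4\sqrt m}\,\Xi,
\end{equation}
where $\Xi$ is a symmetric sign matrix with zero diagonal and $\|\Xi\|\le3\sqrt m$. Random signs satisfy this norm bound with high probability. The block has eigenvalues in $[1/4,7/4]$ and gap $1/16$. A fixed number $q\ge2$ of such blocks satisfies Assumption~\ref{as:reg} with $v=1/16$.

\paragraph{Bands.} Place the variables on a circle in an unknown order. Join each to its $d$ nearest neighbors, where $d$ is even and $(\log p)^6\le d<p$. Take $A_{jk}=1/d$ on edges, normal weights, and $\Theta_{jj}=3$. Then $\|\Theta-3I\|\le2+o(1)$ with high probability \citep{bvh16}, so Assumption~\ref{as:rand} holds with $\beta=6$ for large $p$.

The eigenvalues of $A$, indexed by frequency, satisfy $|a_i|\le p/(d|i|)$ for $0<|i|\le p/2$. Also $\sum_ia_i^2=p/d$. Hence the right side of \eqref{hamming} is $O(\eta)$. If $n\gg\sqrt{p\log p}$ we may take $\eta\to0$, and the number of missed and false edges is then $o(|\cE|)$ with high probability. This includes $d=p/10$.

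\section{Discussion}\label{sec:disc}

For well-conditioned models with a spectral gap bounded below, the minimax sample size for finding the connected components has order $\sqrt{p\log p}$. This holds without sparsity and without any entrywise link between correlations and partial correlations. Unknown margins and an unknown radial law do not change the order. Under Assumption~\ref{as:reg}, unknown margins do not change the constant either.

The results have limits. For sparse graphs with strong edges, existing methods need only order $\log p$ observations and are preferable. The constant in \eqref{threshold} is proved only for nonparanormal data. Theorem~\ref{thm:edges} needs independent centered weights and gives approximate recovery, and we prove no matching lower bound for it. The procedures run in polynomial time but cost more than thresholding, and we have not studied them numerically.

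\appendix
\section{Appendix}

We use Gaussian concentration and Talagrand's inequality for convex Lipschitz functions of independent bounded variables \citep{blm13}. We also use the matrix Bernstein inequality, Grothendieck's inequality and the usual norm bounds for sub-Gaussian matrices \citep{v18}. For positive semidefinite $B_1,B_2$, Schur's theorem gives
\begin{equation}\label{schur}
\Lambda_{\min}(B_1)\min_j(B_2)_{jj}\,I\ \preceq\ B_1\circ B_2\ \preceq\ \|B_1\|\max_j(B_2)_{jj}\,I .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:conc}
Let $\Lambda_{\max}(\Sigma)\le\Lambda$ and $\delta_n\le1$. With probability at least $1-C/p$, we have $\|\Kh-K\|\le C\Lambda\delta_n$, and $\|(\Kh-K)x\|_\infty\le C\Lambda\delta_n$ for each $x\in\{\one,\one_1,\ldots,\one_q\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cdp}, for every $y\in\R^p$,
\begin{equation}\label{subg}
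\E e^{\langle y,\varepsilon_i\rangle}\le\prod_k\cosh(\Lambda y_k)^{1/\Lambda}\le e^{\Lambda|y|^2/2}.
\end{equation}
Hence $\|\tau\|\le\Lambda$. Also, with probability at least $1-2e^{-p}$, we have $\|S'\|\le h$, where $h=C\Lambda(1+p/n)$. Now
\begin{equation}\label{split}
(4/\pi^2)(\Kh-K)=(S-\tau)\circ S'+(S'-\tau)\circ\tau .
\end{equation}
We condition on $S'$ in the first term. It then suffices to treat $(S-\tau)\circ B$ for a fixed correlation matrix $B$ with $\|B\|\le h$. Such a matrix has $(B^2)_{jj}\le h$.

The matrix $S\circ B$ is the average of the independent matrices $D_{\varepsilon_i}BD_{\varepsilon_i}$. Each has norm at most $h$. Its second moment is $\tau\circ B^2$, which is at most $\Lambda hI$ by \eqref{schur}. The matrix Bernstein inequality gives, with probability at least $1-1/p$,
\[
\|(S-\tau)\circ B\|\le C\sqrt{\frac{\Lambda h\log p}{n}}+C\,\frac{h\log p}{n}\le C\Lambda(\delta_n+\delta_n^2).
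\]
Next, the $j$th entry of $(S\circ B)x$ is the average over $i$ of $\varepsilon_{ij}\sum_kB_{jk}x_k\varepsilon_{ik}$. By \eqref{subg}, these variables have sub-Gaussian norm at most $C\sqrt{\Lambda h}$. Hoeffding's inequality and a union bound over at most $p(p+1)$ pairs $(j,x)$ finish the proof.
\end{proof}

Let $Q=I-P$, and let $Z$ be feasible for \eqref{sdp}. Then $Z$ is doubly stochastic, so $0\preceq Z\preceq I$. Put
\[
z_1=\tr(QZ),\qquad z_2=\tr\{P(I-Z)\}=\sum_a\frac1{p_a}\sum_{j\in\cC_a,\,k\notin\cC_a}Z_{jk}.
\]
Both are nonnegative, and $\tr(Z-P)=z_1-z_2$. Since $\tr Z^2\le\tr Z$, we have $\|Z-P\|_F^2\le z_1+z_2$.

The entries of $K$ vanish between components and satisfy $K_{jk}\ge\rho_{jk}^2$. So $L(K)P=0$ and $L(K)\succeq\lambda Q$. For $\eta\le\lambda/2$ it follows that
\begin{equation}\label{curv}
\langle L(K)-\eta I,Z-P\rangle\ge\lambda z_1-\eta(z_1-z_2)\ge\eta(z_1+z_2).
\end{equation}

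Let $\Delta=L(\Kh-K)$. The hypotheses give $\delta_n\le1$. On the event of Lemma~\ref{lem:conc}, both $\|\Delta\|$ and $\max_a\|\Delta\one_a\|_\infty$ are at most $\zeta=C'\Lambda\delta_n$, with $C'$ absolute. Since $\Delta=Q\Delta Q+P\Delta+\Delta P-P\Delta P$,
\[
\langle\Delta,Z-P\rangle=\langle\Delta,QZQ\rangle+\sum_a\frac1{p_a}\big\langle(2I-P)\Delta\one_a,\ (Z-P)\one_a\big\rangle .
\]
The first term is at most $\zeta z_1$ in absolute value. In the second,
\[
\|(2I-P)\Delta\one_a\|_\infty\le3\zeta,\qquad\|(Z-P)\one_a\|_1=2\sum_{j\in\cC_a,\,k\notin\cC_a}Z_{jk}.
\]
Hence $|\langle\Delta,Z-P\rangle|\le6\zeta(z_1+z_2)$. If $\eta>6\zeta$, then \eqref{curv} shows that every feasible $Z\ne P$ has a larger objective than $P$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give a construction that will also serve for Theorem~\ref{thm:sharp}(b).

\subsubsection{The Construction}

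Start with independent Gaussian blocks, called cores. Two of them, indexed by $g\in\{a,b\}$, have sizes $m_g$ of order $p$ and correlation matrices $\Sigma_g$. Assume that their eigenvalues lie in $[c,C]$, and that the second smallest eigenvalue of $L(\Sigma_g\circ\Sigma_g)$ is at least $c$.

Fix $\kappa_a,\kappa_b\in(0,1-c]$, and add $s$ new variables independently of one another. For new variable $j$, draw a label $g$ uniformly from $\{a,b\}$ and a coefficient vector $\theta_j\sim N(0,\kappa_gI/m_g)$. Set
\[
X_j=\theta_j^TX_{\text{core }g}+\sqrt{1-\kappa_g}\;e_j,
\]
where $e_j$ is independent standard normal noise. The labels and coefficients are drawn once, so they define a prior on Gaussian models. Let $\Sigma$ be the resulting correlation matrix.

\emph{Eigenvalues.} Outside an event of prior probability $Ce^{-cp}$, the matrix of coefficients has bounded norm and $|\theta_j|^2\ge\kappa_g/2$ for every $j$. The linear map from the cores and the noise to $X$ then has bounded norm and bounded inverse. So the eigenvalues of $\Sigma$ are bounded above and below. Each new variable has weighted degree into its core
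\[
d_j=\sum_{k\in\text{core }g}\rho_{jk}^2\ge c|\Sigma_g\theta_j|^2\ge c\kappa_g .
\]

\emph{Gap.} Let $x$ be a vector on core $g$ and its new variables. Let $\bar x$ be its mean over the core, and let $T=\sum_{j<k}\rho_{jk}^2(x_j-x_k)^2$. The gap of the core gives $\sum_{k\in\text{core}}(x_k-\bar x)^2\le CT$. For a new variable,
\[
d_j(x_j-\bar x)^2\le2\sum_{k\in\text{core}}\rho_{jk}^2\{(x_j-x_k)^2+(x_k-\bar x)^2\}.
\]
We sum over $j$ and use $\sum_j\rho_{jk}^2\le\|\Sigma\|$. This gives $|x-\bar x\one|^2\le CT/\kappa_g$. So core $g$ and its new variables form one component, with gap at least $c_1\kappa_g$ for a constant $c_1>0$.

\emph{The testing problem.} Let $\mathbf X_g$ be the $n\times m_g$ data matrix of core $g$, and integrate out the $\theta_j$. Given the cores and the labels, the data columns of the new variables are independent. A column with label $g$ has law $N(0,V_g)$, where
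\[
V_g=I+\kappa_g(\mathbf X_g\mathbf X_g^T/m_g-I).
\]
So, given the cores, finding the labels amounts to $s$ independent tests between $N(0,V_a)$ and $N(0,V_b)$. For $n\le p$, with probability $1-o(1)$,
\begin{equation}\label{vnorm}
\max_g\|V_g-I\|\le C\sqrt{(n+\log p)/p}.
\end{equation}
Put $F=\|V_a-V_b\|_F$. Summing the variances of the entries gives
\begin{equation}\label{fmean}
\E F^2=n(n+1)\sum_{g\in\{a,b\}}\kappa_g^2\,\frac{\tr\Sigma_g^2}{m_g^2}.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose that $\max_g\|V_g-I\|\le\epsilon\le1/10$. With equal prior weights, the Bayes error for testing $N(0,V_a)$ against $N(0,V_b)$ is at least
\[
\tfrac12\exp\{-(1+C\epsilon)F^2/16-CF\}.
\]
\end{lemma}

\begin{proof}
Change coordinates so that the covariances are $I$ and $\diag(1+h_i)$. Then $|h_i|\le3\epsilon$ and $\sum h_i^2\le(1+C\epsilon)F^2$. Let $\phi_a,\phi_b$ be the densities, let $R=\log(\phi_a/\phi_b)$, and let $\alpha=\int\sqrt{\phi_a\phi_b}$. Write $\E_*$ for expectation under the density $\sqrt{\phi_a\phi_b}/\alpha$. The Bayes error is
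\[
\tfrac12\int\min(\phi_a,\phi_b)=\tfrac12\alpha\,\E_*e^{-|R|/2}\ge\tfrac12\alpha\,e^{-\E_*|R|/2}.
\]
Direct calculation gives
\[
-\log\alpha=\frac12\sum_i\log\frac{1+h_i/2}{\sqrt{1+h_i}}\le\frac{1+C\epsilon}{16}\sum_ih_i^2 .
\]
Under $\E_*$ the coordinates are independent with variances $(1+h_i)/(1+h_i/2)$. Hence $R$ has variance $O(F^2)$ and mean
\[
\frac12\sum_i\Big\{\log(1+h_i)-\frac{h_i}{1+h_i/2}\Big\}=O(\epsilon F^2).\qedhere
\]
\end{proof}

\subsubsection{Completion of the Proof}

Take $s=\lceil\sqrt p\rceil$, and split the other variables as evenly as possible into two cores of the form \eqref{block}. Set $\kappa_a=\kappa_b=\lambda/c_1$. This is at most $1/2$ if the constant $c$ of the theorem is small. With prior probability $1-o(1)$, the model satisfies the conditions of the theorem.

The hypotheses give $n\le cp$. By \eqref{fmean} and Markov's inequality, $F^2\le Cc^2\log p$ with probability at least $0.9$. For small $c$ and large $p$, \eqref{vnorm} and Lemma~\ref{lem:test} then show that each test has Bayes error at least $p^{-1/4}$. So the average probability that all labels are found is at most
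\[
0.1+o(1)+(1-p^{-1/4})^s=0.1+o(1).
\]
Recovering the components recovers all the labels, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Here constants may depend on those in Assumption~\ref{as:reg}. Recall that $t=n^2/p$, so that $J$ has the same order as $t$. Part (iii) of the assumption and H\"older's inequality give
\begin{equation}\label{flat}
\sum_{k\in\mathcal B\setminus\{j\}}\rho_{jk}^2\le C(|\mathcal B|/p)^{2/3}\quad\text{for every $j$ and every set $\mathcal B$.}
\end{equation}
In particular $\max_{j\ne k}n\rho_{jk}^2\le Cnp^{-2/3}\to0$.

\subsubsection{The First Stage}

We first show that a convex $1$-Lipschitz function $\Psi$ of the $N\times p$ matrix $\mathbf E=(\varepsilon_{ij})$ has sub-Gaussian fluctuations of constant order. Following the splitting used by \citet{bk18}, write $\mathbf E=\sign(\mathbf G'+\sigma\mathbf G'')$. Here $\sigma^2=\Lambda_{\min}(\Sigma)$, the rows of $\mathbf G'$ are independent $N(0,\Sigma-\sigma^2I)$, and $\mathbf G''$ is an independent matrix of standard normals.

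Given $\mathbf G'$, the entries of $\mathbf E$ are independent signs. By Talagrand's inequality, $\Psi-\E(\Psi\mid\mathbf G')$ is conditionally sub-Gaussian with an absolute constant. The gradient of $\E(\Psi\mid\mathbf G')$ is $\sigma^{-1}\E(\Psi\mathbf G''\mid\mathbf G')$. By Bessel's inequality its norm is at most $\sigma^{-1}\mathrm{Var}(\Psi\mid\mathbf G')^{1/2}\le C$. Gaussian concentration in $\mathbf G'$ proves the claim.

Now let $N=\lfloor n_0/4\rfloor$. Let $B$ be a fixed correlation matrix with $\|B\|\le Cp/n_0$, and let $x\in\{-1,0,1\}^p$. Then $x^T(S\circ B)x=\Psi^2$, where $\Psi=N^{-1/2}\|\mathbf ED_xB^{1/2}\|_F$. This function is convex, with Lipschitz constant at most $C\sqrt p/n_0\le Ct^{-1/4}$. Also $\E\Psi^2\le Cp$ by \eqref{schur}. Hence
\[
|\Psi^2-\E\Psi^2|\le Cpt^{-1/4}
\]
outside an event of probability $2e^{-3p}$. A union bound over $x$, polarization and \eqref{split} show that, with probability at least $1-Ce^{-p}$,
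\begin{equation}\label{cut}
\max_{x,y\in[-1,1]^p}|x^T(\Kh-K)y|\le Cpt^{-1/4}.
\end{equation}

We work on this event. For large $p$, the matrix $P$ satisfies the extra constraints and $\eta\le1/(2C_0)$. Grothendieck's inequality and \eqref{cut} give $|\langle\Kh-K,Z\rangle|\le Ct^{-1/4}/\eta$ for every feasible $Z$. The same bound for $\langle\diag\{(\Kh-K)\one\},Z\rangle$ follows directly from \eqref{cut}. By \eqref{curv} and the optimality of $\widehat Z$,
\[
\|\widehat Z-P\|_F^2\le Ct^{-1/4}\eta^{-2}=Ct^{-1/8}\to0 .
\]

Let $\bar Z$ be $\widehat Z$ with each row replaced by its cluster center. Since $P$ has $q$ distinct rows, $\|\bar Z-\widehat Z\|_F\le C\|P-\widehat Z\|_F$. So all but $o(p)$ rows of $\bar Z$ are within $1/(2\sqrt p)$ of the corresponding row of $P$. Distinct rows of $P$ are at least $\sqrt{2/p}$ apart, so these good rows use different centers in different components. Every component has good rows, and there are only $q$ centers. Therefore, after relabeling,
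\begin{equation}\label{stage1}
|\widehat\cC_a\triangle\cC_a|=o(p),\qquad\widehat v_a=v_a+o(1).
\end{equation}
The second statement follows from the first, from \eqref{cut}, from Assumption~\ref{as:reg}(ii), and from $K_{jk}=(1+o(1))\rho_{jk}^2$. Both hold uniformly on the event \eqref{cut}.

\subsubsection{The Second Stage}

\begin{lemma}\label{lem:mgf}
For each $j$ there is an event $\mathcal A_j$, depending on the second-stage data, with probability at least $1-e^{-\sqrt{n_1}/2}$ and the following property. Uniformly over $j$ and over fixed coefficients with $c_j=0$ and $|c_k|\le Cn/p$,
\[
\log\E\Big[1_{\mathcal A_j}\exp\sum_kc_k\{(n_1-1)r_{jk}^2-1\}\Big]\le n\sum_kc_k\rho_{jk}^2+\sum_{k,l}c_kc_l\rho_{kl}^2+o(t).
\]
\end{lemma}

\begin{proof}
Both sums on the right are $O(t)$, and $n_1/n\to1$. So we may write $n$ for $n_1$.

\emph{Scores.} Let $Y\sim N(0,I_n)$. The vector $\E(Y\mid\text{ranks of }Y)$ has entries summing to zero, and its squared norm is a constant equal to $(1-o(1))n$ \citep{h53}. Let $\psi(Y)$ be this vector multiplied by the factor $\nu_n\to1$ that makes $|\psi(Y)|^2=n-1$. Note that $\psi(-y)=-\psi(y)$.

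For a unit vector $u\perp\one$, exchangeability gives
\begin{equation}\label{scores}
\E\langle\psi(Y),u\rangle^2=1,\qquad\E\langle\psi(Y)-Y,u\rangle^2=2-2/\nu_n\to0 .
\end{equation}
By Jensen's inequality, $\langle\psi(Y),u\rangle$ is sub-Gaussian with variance proxy $\nu_n^2$.

\emph{Conditioning.} Let $G_k\in\R^n$ be the latent Gaussian column of variable $k$. Sorting is a contraction, so $y\mapsto|y-\psi(y)|$ is $1$-Lipschitz. Its Gaussian mean is $o(\sqrt n)$. Let $\mathcal A_j$ be the event that $|G_j-\psi(G_j)|$ exceeds this mean by at most $n^{1/4}$. It has the stated probability.

Fix $G_j$ in this event. Put $u=\psi(G_j)/\sqrt{n-1}$ and $e=G_j/|G_j|$. Then $|u-e|\to0$ and $|G_j|^2/n\to1$.

For $k\ne j$ write $G_k=\rho_{jk}G_j+(1-\rho_{jk}^2)^{1/2}Y_k$. The $Y_k$ are independent of $G_j$, and their joint covariance is $\widetilde\Sigma\otimes I_n$ for a correlation matrix $\widetilde\Sigma$. This matrix has bounded norm, and it is within $O(1)$ in Frobenius norm of $\Sigma$ with variable $j$ deleted. Ranks are scale invariant, so
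\[
(n-1)r_{jk}^2=\Phi(Y_k+h_ke),\qquad\Phi(y)=\langle\psi(y),u\rangle^2,\qquad h_k^2=(1+o(1))\,n\rho_{jk}^2 .
\]
Put $\zeta_k=\langle Y_k,e\rangle$ and $R_k=\Phi(Y_k+h_ke)-\zeta_k^2$. Then
\begin{equation}\label{three}
(n-1)r_{jk}^2-1=\E R_k+(\zeta_k^2-1)+(R_k-\E R_k).
\end{equation}
We treat the three terms in turn.

\emph{The mean.} By \eqref{scores} and sub-Gaussianity, $\Phi(Y_k)-\zeta_k^2\to0$ in every $L^r$ with $r<\infty$. Since $\Phi$ is even, the Gaussian shift formula gives
\begin{align*}
\E\Phi(Y_k+h_ke)&=\E\big[\Phi(Y_k)\exp(-h_k^2/2)\cosh(h_k\zeta_k)\big]\\
&=1+\tfrac12h_k^2\,\E[\Phi(Y_k)(\zeta_k^2-1)]+O(h_k^4).
\end{align*}
The last expectation tends to $2$, and $\max_k|h_k|\to0$. Hence $\E R_k=(1+o(1))n\rho_{jk}^2$, uniformly in $k$.

\emph{The Gaussian term.} The vector $(\zeta_k)$ is $N(0,\widetilde\Sigma)$, and $\|D_c\widetilde\Sigma\|\to0$. So for fixed $s$,
\[
\log\E\exp\Big\{s\sum_kc_k(\zeta_k^2-1)\Big\}=(1+o(1))s^2\tr\{(D_c\widetilde\Sigma)^2\}=s^2\sum_{k,l}c_kc_l\rho_{kl}^2+o(t).
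\]

\emph{The remainder.} The density of $Y_k+h_ke$ with respect to the law of $Y_k$ is bounded in $L^2$. Therefore $R_k$ has bounded sub-exponential norm, and $\E R_k^4\to0$ uniformly in $k$. It follows that $\log\E\exp\{x(R_k-\E R_k)\}\le o(1)x^2$ for $|x|\le c$. Each $R_k$ is a function of $Y_k$ alone. So Lemma~\ref{lem:cdp} gives, for fixed $s'$,
\[
\log\E\exp\Big\{s'\sum_kc_k(R_k-\E R_k)\Big\}\le o(1)\sum_kc_k^2=o(t).
\]
Apply H\"older's inequality to \eqref{three} with conjugate exponents $s$ and $s'$. Letting $p\to\infty$ and then $s\downarrow1$ proves the lemma.
\end{proof}

Condition on first-stage data satisfying \eqref{cut}. Define
\[
w_a=\frac{nv_a}{2p_a(1+v_a)},\qquad\mu_a=nv_aw_a,\qquad\text{so that}\quad J=\min_{a\ne b}\frac{\mu_a+\mu_b}{8}.
\]
Let $j\in\cC_a$ and $b\ne a$. For $k\ne j$, take $c_k=\widehat w_b/2$ on $\widehat\cC_b$, take $c_k=-\widehat w_a/2$ on $\widehat\cC_a$, and take $c_k=0$ elsewhere. By \eqref{flat}, \eqref{stage1} and Assumption~\ref{as:reg}(ii),
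\[
n\sum_kc_k\rho_{jk}^2=-\frac{\mu_a}{2}+o(t),\qquad\sum_{k,l}c_kc_l\rho_{kl}^2=\frac{\mu_a+\mu_b}{8}+o(t).
\]
The constants in \eqref{score} contribute $(\mu_a-\mu_b)/4+o(t)$ to $(\ell_{jb}-\ell_{ja})/2$. Markov's inequality for $\exp\{(\ell_{jb}-\ell_{ja})/2\}$ and Lemma~\ref{lem:mgf} give
\[
\Pr(\mathcal A_j,\ \ell_{jb}\ge\ell_{ja})\le\exp\{-(\mu_a+\mu_b)/8+o(t)\}.
\]
Hence
\[
\E(\mathrm{err})\le qe^{-J+o(t)}+e^{-\sqrt{n_1}/2}+Ce^{-p}=e^{-(1-o(1))J}.
\]
Since $\Pr(\mathrm{err}>0)\le p\,\E(\mathrm{err})$, part (a) follows.

\subsubsection{The Lower Bound}

Let $a,b$ attain the minimum in $J$. Delete any $s=\lfloor p/t\rfloor$ variables, and call the remaining blocks the cores. By \eqref{flat}, every weighted degree changes by $o(1)$. So the Laplacian of a core differs from a principal submatrix of the original Laplacian by a diagonal matrix of norm $o(1)$. By interlacing, its second smallest eigenvalue is at least $1/C_0-o(1)$. Now add $s$ new variables as in Section~\ref{app:lower}, with $\kappa_g=v_g/(1+v_g)$.

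That section verifies part (i) of Assumption~\ref{as:reg}. For parts (ii) and (iii), let $z$ be a centered Gaussian vector of dimension at most $p$ and covariance at most $(C/p)I$. Outside an event of probability $C\exp(-cp^{1/3})$, Gaussian concentration gives
\[
\|z\|_6\le Cp^{-1/3},\qquad\big|\,|z|-(\E|z|^2)^{1/2}\big|\le p^{-1/3}.
\]
We condition on the labels and apply this to three families of vectors.
\begin{itemize}
\item The vectors $\Sigma_g^{1/2}\theta_j$. This shows that the new variables have variance $1+o(1)$.
\item The vectors $\Sigma_g\theta_j$ of covariances between a new variable and its core. Their mean squared norm is $\kappa_g\tr(\Sigma_g^2)/m_g$, which tends to $v_g$.
\item The vector of covariances between any one variable and the other new variables. If that variable is itself new, we condition on its coefficients. The mean squared norm is $O(s/p)=o(1)$.
\end{itemize}
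So Assumption~\ref{as:reg} holds outside an event of prior probability $Cp\exp(-cp^{1/3})$. This is negligible compared with $e^{-2J}$.

By \eqref{fmean}, $\E F^2=(1+o(1))16J$. The gradient of $F$ in $\mathbf X_g$ has norm at most $2\|\mathbf X_g\|/m_g$, so the Gaussian Poincar\'e inequality gives $\mathrm{Var}(F)=O(1/p)$. By \eqref{vnorm} and Lemma~\ref{lem:test}, with probability $1-o(1)$ over the cores, each of the $s$ tests has Bayes error at least $e^{-(1+o(1))J}$.

An estimated partition yields estimates of the labels as follows. At most one relabeling of its groups misclassifies fewer than $p/(4C_0)$ core variables. Use that relabeling if it exists, and any relabeling otherwise. If $\mathrm{err}<1/(4C_0)$, this is the relabeling that defines $\mathrm{err}$. Otherwise $p\cdot\mathrm{err}\ge s$ for large $p$. In both cases the number of wrong labels is at most $p\cdot\mathrm{err}$. Averaging over the prior,
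\[
\E(\mathrm{err})\ge(1-o(1))\,\frac sp\,e^{-(1+o(1))J},\qquad
\Pr(\mathrm{err}=0)\le o(1)+\big\{1-e^{-(1+o(1))J}\big\}^s .
\]
Here $s/p=e^{-o(J)}$. Also $s=p^{1-o(1)}$, so the second bound tends to zero when $\limsup J/\log p<1$. For each of the two bounds, and each $p$, we discard the exceptional prior event and choose a remaining model that does at least as badly as the average. This proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:edges}}

Here constants depend only on $\beta$. Let $\cK$ be the convex set of symmetric matrices with eigenvalues in $[1/(2\beta),2\beta]$. In Frobenius norm, $\Theta$ is a $C/\sqrt d$-Lipschitz function of independent standard normals. Concentration of its extreme eigenvalues gives $\Pr(\Theta\notin\cK)\le2e^{-cd}\le C/p$.

Write $\E'$ for expectation given $\Theta\in\cK$, an event of probability at least $1/2$. A function $f$ that is $\ell$-Lipschitz on $\cK$ has an $\ell$-Lipschitz extension. Hence
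\begin{equation}\label{lip}
\Pr\big(|f(\Theta)-\E'f(\Theta)|>C\ell u/\sqrt d\ \big|\ \Theta\in\cK\big)\le2e^{-u^2}.
\end{equation}
Put $\Gamma=\Theta^{-1}$ and
\[
R=(M^{-2}-A)(\Gamma\circ\Gamma)-I .
\]
On $\cK$, the absolute row and column sums of $R$ are bounded. We show that $\|R\|\le Cd^{-1/4}$ with high probability.

\subsubsection{The Mean of $R$}

Fix $j$ and $x\in[-1,1]^p$. Let $\Gamma^{(j)}$ be the inverse of $\Theta$ with row and column $j$ deleted, padded with zeros. Let $y$ be column $j$ of $\Theta$ with its diagonal entry set to zero. Block inversion gives
\begin{equation}\label{minor}
\Gamma_{jk}=-M_{jj}(\Gamma^{(j)}y)_k\quad(k\ne j),\qquad\Gamma^{(j)}=\Gamma-\Gamma_{\cdot j}\Gamma_{j\cdot}/M_{jj}.
\end{equation}
With $B=\Gamma^{(j)}D_x\Gamma^{(j)}$, it follows that
\[
(Rx)_j=\Big\{y^TBy-\sum_lA_{jl}B_{ll}\Big\}+\sum_lA_{jl}(B-\Gamma D_x\Gamma)_{ll}.
\]
The event $\Theta\in\cK$ implies $\|\Gamma^{(j)}\|\le2\beta$, and $\Gamma^{(j)}$ is independent of $y$. Given such a $\Gamma^{(j)}$, the term in braces has mean zero and variance at most
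\[
C\sum_{l,l'}A_{jl}A_{jl'}B_{ll'}^2\le\frac Cd\sum_lA_{jl}(B^2)_{ll}\le\frac Cd .
\]
On $\cK$, the matrix $B-\Gamma D_x\Gamma$ has rank at most two and bounded norm, so the last sum is $O(1/d)$.

Thus $\E'|(Rx)_j|\le C/\sqrt d$ for all $j$ and $x$. So the absolute row sums of $\E'R$ are at most $C/\sqrt d$. Its absolute column sums are bounded, and therefore $\|\E'R\|\le Cd^{-1/4}$.

\subsubsection{The Fluctuations of $R$}

Let $\mathcal S,\mathcal T$ be sets with $|\mathcal S|\le|\mathcal T|$, and let $P_{\mathcal S},P_{\mathcal T}$ be the coordinate projections. The function
\[
\one_{\mathcal S}^T(\Gamma\circ\Gamma)\one_{\mathcal T}=\tr(P_{\mathcal S}\Gamma P_{\mathcal T}\Gamma)
\]
has gradient in $\Theta$ of norm at most $2\|\Gamma P_{\mathcal S}\Gamma P_{\mathcal T}\Gamma\|_F\le C|\mathcal S|^{1/2}$ on $\cK$. Let $\Delta=\Gamma\circ\Gamma-\E'(\Gamma\circ\Gamma)$. We apply \eqref{lip} with $u^2=C|\mathcal T|\log p$ and take a union bound. With conditional probability at least $1-C/p$,
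\[
|\one_{\mathcal S}^T\Delta\one_{\mathcal T}|\le C\sqrt{|\mathcal S||\mathcal T|(\log p)/d}\quad\text{for all }\mathcal S,\mathcal T.
\]

A nonnegative vector $x$ with $|x|\le1$ equals $\int_0^\infty\one_{\{x>u\}}\,du$. If $x_{(i)}$ are its entries in decreasing order, then
\[
\int_0^\infty|\{x>u\}|^{1/2}\,du=\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\le C\sqrt{\log p}.
\]
Splitting unit vectors into positive and negative parts, we obtain
\[
\|\Delta\|\le C(\log p)^{3/2}d^{-1/2}\le Cd^{-1/4}.
\]
Similarly, \eqref{lip} gives $\|M-\E'M\|\le C\sqrt{(\log p)/d}$ with conditional probability at least $1-C/p$.

So, with conditional probability at least $1-C/p$, the matrix $R$ is within $Cd^{-1/4}$ of a deterministic matrix. Since $R$ is bounded on $\cK$ and $d\le p$, that matrix is within $Cd^{-1/4}$ of $\E'R$. Hence $\|R\|\le Cd^{-1/4}$.

Finally, $\Sigma\circ\Sigma=M^{-1}(\Gamma\circ\Gamma)M^{-1}$, so
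\[
I-MAM-(\Sigma\circ\Sigma)^{-1}=MR(\Gamma\circ\Gamma)^{-1}M .
\]
By \eqref{schur}, $(\Gamma\circ\Gamma)^{-1}$ is bounded on $\cK$. This proves \eqref{inverse}.

\subsubsection{Recovery of the Edges}

By \eqref{minor} and the sub-Gaussianity of $y$, we have $\max_{j\ne k}\rho_{jk}^2\le C(\log p)/d$ with probability at least $1-C/p$. Then
\[
\|K-\Sigma\circ\Sigma\|\le C\max_j\sum_{k\ne j}\rho_{jk}^4\le C(\log p)/d .
\]
Lemma~\ref{lem:conc} now gives $\|\Kh-\Sigma\circ\Sigma\|\le C(\delta_n+d^{-1/4})$. By \eqref{schur}, $\Sigma\circ\Sigma\succeq cI$. So, if the constant in the condition on $\eta$ is large enough, $\Kh$ is invertible and
\[
\|I-\Kh^{-1}-H\|\le\eta,\qquad\text{where }H=MAM .
\]

Under this bound, Theorem 1 of \citet{klt11} shows that soft-thresholding at $\eta$ satisfies
\[
\|\widehat H_\eta-H\|_F^2\le\inf_B\big\{\|B-H\|_F^2+6\eta^2\,\mathrm{rank}(B)\big\}.
\]
Take $B=MA'M$, where $A'$ retains the eigenvalues of $A$ with $|a_i|>\eta$. The right side is then at most $C\sum_i\min(a_i^2,\eta^2)$.

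We have $H_{jk}\ge2\gamma$ on edges and $H_{jk}=0$ elsewhere. So every pair in $\widetilde\cE\triangle\cE$ contributes at least $\gamma^2$ to $\|\widehat H_\eta-H\|_F^2$. Since $2|\cE|\ge d^2\sum_ia_i^2$, the bound \eqref{hamming} follows. \qed

\end{document}
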